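\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\qedex}{\hfill$\triangle$}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\diam}{diam}

\title{Local solutions of generic variational and quasi-variational inequalities: finitely many H\"older branches and applications}
\author{Claude}
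\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without convexity, the local solutions of a parametric equilibrium problem can appear, merge and vanish. We prove that, for generic data, they nevertheless lie on finitely many H\"older branches. We treat finite-dimensional variational and quasi-variational inequalities, (quasi-)optimization problems and generalized Nash games without shared constraints. The data are smooth, single-valued and depend on $n$ parameters, and the constraints are described through fixed closed semialgebraic sets. For generic data and on each compact set, we construct finitely many $1/(n+1)$-H\"older maps of the parameter such that the distance from any point to the nearest of them is at most a constant times the power $1/(n+1)$ of its Fritz John residual. The constants are uniform in the parameter. No monotonicity, convexity or constraint qualification is required, and the exponent is optimal for every number of variables. As an application, pessimistic Single-Leader-Multi-Follower games with locally optimizing followers, compact strategy sets and feasible, qualified constraints are generically solvable if the dependency graph of the followers is acyclic. For each graph with a cycle, and also for the optimistic formulation, solvability can fail on an open set of data.
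\end{abstract}

\section{Introduction}\label{sec:intro}

The sensitivity analysis of variational inequalities classically rests on a nondegeneracy assumption. Strong regularity gives a Lipschitz branch of solutions \cite{Robinson}, while strong quasimonotonicity \cite{AMA} or second-order conditions \cite{GK} give H\"older estimates. For a single problem, nondegeneracy is typical. This is known for nonlinear programs \cite{SR}, for semialgebraic optimization \cite{DIL} and, in the absence of shared constraints, for generalized Nash games \cite{DJS}.

\medskip

Families of problems behave differently, since their degenerate members survive all small perturbations. These members cannot be ignored in a hierarchical game, where the parameter is chosen by a leader who may prefer them. For nonlinear programs with one parameter, the generic degeneracies were classified by Jongen, Jonker and Twilt \cite{JJT}. Normal forms for constraint systems with a few parameters are given in \cite{HHT}, but classification does not reach an arbitrary number of parameters. Bolte, L\^e, Pauwels and Vaiter \cite{BLPV} proved that the locally bounded critical points of an unconstrained semialgebraic family form finitely many smooth branches if \emph{every} member is a Morse function. They also observed that this assumption is not generic; see \cite{JHHZ} for related results with constraints. Finally, for polynomial data there are error bounds that need no nondegeneracy, but their exponents decay exponentially with the number of variables \cite{LMP}.

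\medskip

Aussel and Chaipunya \cite{AC} developed a theory of local solutions of variational and quasi-variational inequalities. They studied the closedness of local solution maps under generalized monotonicity, continuity and local reproducibility assumptions, and introduced Single-Leader-Local-Multi-Follower games, whose followers play a local equilibrium. In their conclusion they ask for a quantitative stability theory of local solutions.

\medskip

The purpose of this work is to give such a theory for generic smooth problems in finite dimensions, with any number $n$ of parameters. The local solution map itself is in general neither closed nor lower semicontinuous. We show that it is contained in a finite-valued map that is uniformly H\"older. Let $r(x,y)$ be the residual of the Fritz John conditions at the point $y$ for the parameter $x$. For generic data and on each compact set, Theorem~\ref{thm:main} provides maps $\psi_1,\dots,\psi_N$ and a constant $\kappa$ with
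\[
\norm{\psi_j(x)-\psi_j(x')}\le\kappa\norm{x-x'}^{\frac1{n+1}},
\qquad
\min_{j}\norm{y-\psi_j(x)}\le\kappa\, r(x,y)^{\frac1{n+1}} .
\]
Thus every local solution lies on a branch and every approximate solution lies near one, although a branch need not consist of solutions. The estimates hold across all singularities and all failures of constraint qualification. The exponent is optimal and does not depend on the numbers of variables, constraints or players. Disjunctive, complementarity and semidefinite constraints are allowed.

\medskip

We then turn to Single-Leader-Local-Multi-Follower games. Here the usual roles of the two formulations are reversed. The optimistic problem can be robustly unsolvable even with one follower. In contrast, under compactness, feasibility and a constraint qualification, the pessimistic problem is generically solvable when the dependency graph of the followers is acyclic. No other graph has this property.

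\medskip

Section~\ref{sec:prel} collects the tools. Section~\ref{sec:local} defines the problems and reduces them to one first-order condition. Section~\ref{sec:stab} contains the main theorem, its proof and its optimality. The applications are in Section~\ref{sec:appl}.

\section{Preliminaries and notations}\label{sec:prel}

All finite-dimensional spaces are Euclidean. We write $d(y,A)$ for the distance to a set, and $\bar B(y,\rho)$ and $S(y,\rho)$ for the closed ball and the sphere. Smooth means $C^\infty$. Spaces of smooth maps carry the topology of uniform convergence of all derivatives on compact sets.

The limiting normal cone to a closed set $C$ is denoted by $N_C$. Let $\varphi$ and $h$ be $C^1$, let $C$ and $D$ be closed, and let $y$ be a local minimizer of $\varphi$ on $\{z\in C: h(z)\in D\}$. Then \cite[Theorems 6.12 and 6.14]{RW} there is $(\lambda_0,\lambda)\ne0$ with
\begin{equation}\label{eq:FJ}
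\lambda_0\ge0,\qquad \lambda\in N_D(h(y)),\qquad -\lambda_0\nabla\varphi(y)-\nabla h(y)^{\top}\lambda\in N_C(y).
\end{equation}

We use the following standard facts \cite{BCR,vdD}.
\begin{enumerate}[label=-]
\item Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A set-valued map with semialgebraic graph has a semialgebraic selection on its domain.
\item A semialgebraic set has a finite stratification into semialgebraic analytic manifolds, and a semialgebraic map on such a manifold is analytic on an open dense subset.
\item Dimension is preserved by closure and is not increased by semialgebraic maps.
\item In a semialgebraic family of sets, the number of connected components is bounded.
\end{enumerate}
We also need the Puiseux theorem with parameters, in the following generic form.

\begin{lemma}[see \cite{Paw}]\label{lem:puiseux}
Let $U\subset\R^d$ be nonempty, open and semialgebraic, and let $f_1,\dots,f_l:U\times\,]0,t_1[\,\to\R$ be semialgebraic. There exist a nonempty open box $U'\subset U$, a number $t_0>0$ and an integer $a\ge1$ with the following property. On $U'\times\,]0,t_0[$, each function $f_i(b,t^a)$ is either identically zero or of the form $t^{k}\tilde f(b,t)$, where $k\in\mathbb Z$ and $\tilde f$ is analytic and nowhere zero on $U'\times\,]-t_0,t_0[$.
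\end{lemma}

The space of $1$-jets of maps from $\R^m$ to $\R^p$, where $m,p\ge1$, is $J=\R^m\times\R^p\times\R^{p\times m}$, with coordinates $(y,u,w)$. The jet of a map $P$ at $y$ is $jP(y)=(y,P(y),\nabla P(y))$.

\section{Local solutions of parametric problems}\label{sec:local}

\subsection{Definitions of the problems}\label{subsec:def}

Throughout, $x\in\R^n$ is the parameter, with $n\ge1$, and $y\in\R^m$ is the variable. The sets $C\subset\R^m$ and $D\subset\R^q$ are fixed, nonempty, closed and semialgebraic. The value $q=0$ means that there is no functional constraint. The local solution concepts below are those of \cite{AC}.

\begin{definition}\label{def:problems}
We consider five classes of problems with smooth data.
\begin{enumerate}[label=-]
\item \emph{Quasi-variational inequalities}, with data $(T,g)$ and $K(x,y)=\{z\in C: g(x,y,z)\in D\}$. A point $y\in K(x,y)$ is a local solution if $\langle T(x,y),z-y\rangle\ge0$ for all $z\in K(x,y)$ near $y$.
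\item \emph{Quasi-optimization problems}, with data $(f,g)$ and the same $K$. A point $y\in K(x,y)$ is a local solution if $f(x,y)\le f(x,z)$ for all $z\in K(x,y)$ near $y$.
\item \emph{Variational inequalities} and \emph{optimization problems}. These are defined in the same way with $g=g(x,z)$ and $K(x)=\{z\in C:g(x,z)\in D\}$.
\item \emph{Generalized Nash games}, with $y=(y_1,\dots,y_M)$, $y_\nu\in\R^{m_\nu}$, data $(\theta_\nu,g_\nu)_{\nu=1}^M$ and sets $C_\nu,D_\nu$ as above. A point $y$ is a local solution, or local equilibrium, if each $y_\nu$ is a local minimizer of $\theta_\nu(x,\cdot,y_{-\nu})$ on
\[
K_\nu(x,y_{-\nu})=\{z\in C_\nu: g_\nu(x,z,y_{-\nu})\in D_\nu\}.
\]
\end{enumerate}
\end{definition}

Each class has its own space of data, consisting of all smooth maps of the indicated form, and genericity refers to that space. In particular the maps $g_\nu$ vary independently, so games with shared constraints are not covered. Such games may have continua of equilibria robustly \cite{DJS}.

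The following example shows what form a uniform stability result can take.

\begin{example}\label{ex:fold}
Let $f(x,y)=y^3/3-xy$, without constraints. There is one local minimizer $\sqrt x$ if $x>0$ and none if $x\le0$, so the local solution map is not closed. The associated variational inequality $y^2-x=0$ has no solution for $x<0$, although its residual $r=|y^2-x|$ can be arbitrarily small there. Hence the distance to the solution set has no uniform bound in terms of $r$. However, the $1/2$-H\"older maps $\psi_\pm(x)=\pm\sqrt{\max\{x,0\}}$ satisfy $\min_\pm|y-\psi_\pm(x)|\le r(x,y)^{1/2}$ everywhere. \qedex
\end{example}

\subsection{A common first-order condition}\label{subsec:FJ}

Let $\cF(C,D)$ be the set of all $(y,\gamma,A,v)\in C\times D\times\R^{q\times m}\times\R^m$ for which there is $(\lambda_0,\lambda)\neq0$ with
\[
\lambda_0\ge0,\qquad\lambda\in N_D(\gamma),\qquad -\lambda_0v-A^\top\lambda\in N_C(y).
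\]

\begin{proposition}\label{prop:FJ}
The set $\cF(C,D)$ is nonempty, closed and semialgebraic, and its codimension in $\R^m\times\R^q\times\R^{q\times m}\times\R^m$ is at least $m$.
\end{proposition}

\begin{proof}
Taking $v=0$ shows nonemptiness, normalizing $(\lambda_0,\lambda)$ shows closedness, and the definition is a first-order formula. As in \cite{DL}, we have $\dim\gr N_C\le m$. Indeed, Fr\'echet normals are orthogonal to the strata of $C$, the normal bundle of each stratum has dimension $m$, and $\gr N_C$ is the closure of the graph of Fr\'echet normals. Likewise $\dim\gr N_D\le q$.

If $\lambda_0=1$, then $v$ is determined by $A$ and by a point of $\gr N_C\times\gr N_D$. These tuples form a set of dimension at most $m+q+qm$. If $\lambda_0=0$, we may take $\norm\lambda=1$. Since $N_D$ is cone-valued, the point of $\gr N_C\times\gr N_D$ then ranges over a set of dimension at most $m+q-1$. The matrix $A$ satisfies $m$ independent affine equations and $v$ is free, which gives dimension at most $m+q+qm-1$.
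\end{proof}

For a quasi-variational inequality, we define the \emph{first-order data} and the \emph{residual} by
\[
\Theta(x,y)=\big(y,\;g(x,y,y),\;\nabla_zg(x,y,y),\;T(x,y)\big),\qquad r(x,y)=d\big(\Theta(x,y),\cF(C,D)\big).
\]
The same formulas are used when $g=g(x,z)$, and with $T=\nabla_yf$ for (quasi-)optimization problems. For a game, $\Theta=(y_\nu,g_\nu,\nabla_{y_\nu}g_\nu,\nabla_{y_\nu}\theta_\nu)_{\nu=1}^M$ and $r$ is its distance to $\prod_\nu\cF(C_\nu,D_\nu)$. The zeros of $r(x,\cdot)$ are the \emph{Fritz John points}. By \eqref{eq:FJ}, every local solution is a Fritz John point.

To treat the five classes together, we attach to the data a smooth map $\Phi:\R^n\times\R^m\to\R^p$. For variational inequalities, optimization problems and games, $\Phi$ is the list of the data. For the other two classes, $\Phi$ consists of $T$ or $f$, together with $g(x,y,y)$ and $\nabla_zg(x,y,y)$. In each case the entries of $\Theta(x,y)$ are distinct coordinates of the jet of $\Phi_x=\Phi(x,\cdot)$ at $y$. Proposition~\ref{prop:FJ} therefore gives
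\begin{equation}\label{eq:res}
r(x,y)=d\big(j\Phi_x(y),\Sigma\big),
\end{equation}
where $\Sigma$ does not depend on the data and
\begin{equation}\label{eq:Sigma}
\Sigma\subset J\text{ is nonempty, closed and semialgebraic,}\qquad \dim\Sigma\le\dim J-m=p+pm .
\end{equation}
No other property of $\Sigma$ will be used in the proof of the main theorem.

\section{Stability of local solutions}\label{sec:stab}

\begin{theorem}\label{thm:main}
Fix one of the classes of Definition~\ref{def:problems}. There is a dense $G_\delta$ set of data, called \emph{regular}, with the following properties.
\begin{enumerate}[label=\upshape\alph*)]
\item For regular data and compact sets $X\subset\R^n$, $Y\subset\R^m$, there exist $\kappa>0$ and finitely many maps $\psi_1,\dots,\psi_N:\R^n\to\R^m$ such that
\begin{align}
\norm{\psi_j(x)-\psi_j(x')}&\le\kappa\norm{x-x'}^{1/(n+1)}&&\text{for all }j\text{ and all }x,x'\in\R^n,\label{eq:holder}\\
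\min_{1\le j\le N}\norm{y-\psi_j(x)}&\le\kappa\,r(x,y)^{1/(n+1)}&&\text{for all }(x,y)\in X\times Y.\label{eq:EB}
\end{align}
Such maps exist, with the same $N$ and $\kappa$, for all data in a neighbourhood of the given data.
\item Any data become regular after adding almost any polynomial map of degree at most $n+3$ that does not depend on $x$.
\end{enumerate}
\end{theorem}

Before the proof, let us relate this statement to classical singularity theory.
\begin{enumerate}[label=\alph*)]
\item For one equation in one unknown, the result follows from the Malgrange preparation theorem and the H\"older continuity of the roots of a polynomial. The branches are the real parts of at most $n+1$ complex roots.
\item For square systems of smooth equations, solutions are isolated in generic families by the work of Tougeron \cite{Tougeron}. Estimates whose exponent is the reciprocal of the multiplicity are known for analytic systems; see \cite{BN}. They do not yield the exponent $1/(n+1)$, because zeros of corank $k\le m$ occur robustly when $n\ge k^2$ and have multiplicity at least $2^k$.
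\item An error bound at each single parameter would not suffice either, since its constant blows up near singular parameters. The proof has to control limits of problems at all small scales.
\end{enumerate}

\begin{corollary}\label{cor:main}
In the situation of Theorem~\ref{thm:main}\,a), the following hold.
\begin{enumerate}[label=\upshape\alph*)]
\item For every $x\in X$, the Fritz John points in $Y$, and hence the local solutions in $Y$, are among $\psi_1(x),\dots,\psi_N(x)$.
\item Every continuous selection $y:X'\to Y$ of Fritz John points over a convex set $X'\subset X$ is H\"older with exponent $1/(n+1)$ and constant $2N\kappa$.
\item Let $y\in Y$ be a local solution, at $x\in X$, of any other problem of the same class with the same fixed sets. If its first-order data at $(x,y)$ are within $\varepsilon$ of $\Theta(x,y)$, then $\min_j\norm{y-\psi_j(x)}\le\kappa\varepsilon^{1/(n+1)}$.
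\end{enumerate}
\end{corollary}

\begin{proof}
Parts a) and c) are \eqref{eq:EB} with $r=0$ and $r\le\varepsilon$. For b), the connected set $y([x,x'])$ is covered by the $N$ balls $\bar B(\psi_j(x),\kappa\norm{x-x'}^{1/(n+1)})$. Its diameter is at most the sum of their diameters.
\end{proof}

The proof of Theorem~\ref{thm:main} has two main steps. In Subsection~\ref{subsec:flat} we bound the dimension of the set of jets near which approximate solutions can spread too far. In Subsection~\ref{subsec:colour} we construct the branches by a colouring argument.

\subsection{The dimension of the set of flat jets}\label{subsec:flat}

Fix $\Sigma$ satisfying \eqref{eq:Sigma} and an integer $L\ge1$. Let $\cP$ be the space of polynomial maps $\R^m\to\R^p$ of degree at most $L+1$.

\begin{definition}
Let $t>0$. A pair $(y,P)\in\R^m\times\cP$ is \emph{$t$-flat} if there is $\rho\in\,]0,t]$ such that, for every $s\in[1,2]$, the sphere $S(y,s\rho)$ contains a point $z$ with $d(jP(z),\Sigma)\le t\rho^L$. We denote by $\cB_L$ the set of pairs that lie, for every $t>0$, within distance $t$ of some $t$-flat pair.
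\end{definition}

The set $\cB_L$ is semialgebraic. It is also closed, because a $t$-flat pair is $t'$-flat for all $t'\ge t$.

\begin{proposition}\label{prop:flat}
We have $\dim\cB_L\le\dim\cP-L$.
\end{proposition}

The difficulty is that $\Sigma$ involves both values and derivatives, which cannot be perturbed independently along a curve. The next lemma, a form of the classical bound on isotropic submanifolds, confines this difficulty to a small part of $\Sigma$. A \emph{contact covector} at $(y,u,w)\in J$ is a covector $\sum_ia_i\vartheta_i$ with $a\in\R^p\setminus\{0\}$, where $\vartheta_i=du_i-\sum_lw_{il}\,dy_l$.

\begin{lemma}\label{lem:contact}
There is a nonempty closed semialgebraic set $\Sigma_0\subset\Sigma$ with $\dim\Sigma_0<p+pm$ such that $\Sigma\setminus\Sigma_0$ is empty or is a submanifold of dimension $p+pm$, and no contact covector at a point of $\Sigma\setminus\Sigma_0$ vanishes on its tangent space.
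\end{lemma}

\begin{proof}
Stratify $\Sigma$. Call a point of a stratum of dimension $p+pm$ characteristic if some contact covector vanishes on the tangent space there. These points form a semialgebraic set. Suppose that it has dimension $p+pm$. Then, on some open piece $Z$ of a stratum, there is a smooth nowhere zero map $a$ such that $\sum_ia_i\vartheta_i$ vanishes on $Z$. The exterior derivative of this form vanishes on $Z$ as well.

Fix a point of $Z$, with tangent space $TZ$, and let $H=\bigcap_i\ker\vartheta_i$, so that $\dim H=m+pm$. The two-form $\sum_l(\sum_ia_i\,dw_{il})\wedge dy_l$ has rank $2m$ on $H$ and vanishes on $H\cap TZ$. Hence $\dim(H\cap TZ)\le pm$. The forms $\vartheta_i$ are linearly dependent on $TZ$, so $\dim TZ\le pm+p-1$. This is a contradiction.

We can thus take for $\Sigma_0$ the closure of the union of the characteristic points, the strata of dimension less than $p+pm$, and one arbitrary point of $\Sigma$.
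\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $d=\dim\cB_L$. We may assume $d\ge1$.

\smallskip
\emph{Step 1: an analytic family of flat pairs.} This step is a wing construction in the sense of Whitney. Take a semialgebraic analytic immersion $\beta:U\to\cB_L$, with $U\subset\R^d$ open. By semialgebraic selection, there are semialgebraic maps $y,P,\rho$ of $(b,t)\in U\times\,]0,1[$, and $z,\sigma$ of $(b,s,t)\in U\times\,]1,2[\,\times\,]0,1[$, with
\[
\norm{(y,P)-\beta(b)}\le t,\quad 0<\rho\le t,\quad\norm{z-y}=s\rho,\quad\sigma\in\Sigma,\quad\norm{\sigma-jP(z)}\le t\rho^L .
\]
Put $e=\sigma-jP(z)$ and $h=d(\sigma,\Sigma_0)$. Apply Lemma~\ref{lem:puiseux} to the components of $y,P,\rho,z-y,e$ and $h$. After shrinking the domain of $(b,s)$ and replacing $t$ by a power of $t$, all these maps extend analytically to $t=0$. Moreover $(y,P)(b,0)=\beta(b)$, the function $\rho$ is $t^k$ times a positive analytic function for some $k\ge1$, and
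\begin{equation}\label{eq:wing}
z=y+t^k\omega,\qquad\sigma=jP(z)+e,\qquad e=t^{kL+1}\tilde e,
\end{equation}
with $\omega$ and $\tilde e$ analytic. For fixed $b$, the norm $\norm{\omega(b,s,0)}$ is a positive multiple of $s$. Hence $\partial_s\omega(b,s,0)\ne0$.

Exactly one of the following cases occurs:
\begin{enumerate}[label=(\Roman*)]
\item $h$ is positive, including at $t=0$;
\item $h\equiv0$;
\item $h=t^{k'}\tilde h$ with $k'\ge1$ and $\tilde h$ analytic and positive.
\end{enumerate}
Set $\iota=0$ in case (I) and $\iota=1$ otherwise. From now on all maps and their derivatives are evaluated at one fixed $b=b_0$.

\smallskip
\emph{Step 2: a conormal covector.} For $t>0$, the differential of $\sigma$ with respect to $(b,s,t)$ has rank at most $\dim J-m$. So there is a unit covector $\xi(s,t)$ on $J$ that annihilates both the range of this differential and the $(m-1)$-dimensional space
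\[
\{\nabla(jP)(z)\,v:\ v\perp\partial_s\omega\}.
\]
In case (I) we require $\xi$ to annihilate the whole tangent space of $\Sigma$ at $\sigma$, which is possible by the same count. Select $\xi$ semialgebraically and apply Lemma~\ref{lem:puiseux} again. After a further substitution of a power of $t$, which preserves the form of \eqref{eq:wing} and the three cases, $\xi$ is analytic near $I\times\{0\}$ for some nondegenerate compact interval $I$. All estimates below are uniform in $s\in I$ as $t\downarrow0$.

Differentiating $\sigma=jP(z)+e$ in $s$ and applying $\xi$ gives $t^k\,\xi(\nabla(jP)(z)\,\partial_s\omega)=O(t^{kL+1})$. Together with the choice of $\xi$, this yields
\begin{equation}\label{eq:conormal}
\norm{\xi\circ\nabla(jP)(z)}=O\big(t^{k(L-1)+1}\big).
\end{equation}
Write $\xi=(\xi^y,\xi^u,\xi^w)$. At $t=0$ we have $\xi\circ\nabla(jP)(z)=0$. If $\xi^w(s,0)=0$, this identity reads $\xi^y=-\nabla P(z)^\top\xi^u$. In that event $\xi^u(s,0)\ne0$, and $\xi(s,0)$ is a contact covector at $\sigma(s,0)$. In case (I) this contradicts Lemma~\ref{lem:contact}, since $\xi(s,0)$ annihilates the tangent space of $\Sigma$ by continuity. Therefore, for all $s\in I$,
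\begin{equation}\label{eq:nonzero}
(\xi^u,\xi^w)(s,0)\ne0,\qquad\text{and}\qquad\xi^w(s,0)\ne0\ \text{ in case (I)}.
\end{equation}
For $Q\in\cP$, define a function of $s\in I$ by
\[
\cL_tQ=\langle\xi^u,Q(z)\rangle+\langle\xi^w,\nabla Q(z)\rangle .
\]

\emph{Step 3: a subspace on which $\cL_t$ is large.} By \eqref{eq:nonzero}, after shrinking $I$ we can choose an index $i$ and a vector $\ell\in\R^m$ such that, on $I\times\{0\}$,
\[
\langle\ell,\partial_s\omega\rangle\neq0,\qquad\big(\xi^u_i,\langle\xi^w_i,\ell\rangle\big)\ne0,\qquad\text{and}\qquad\langle\xi^w_i,\ell\rangle\ne0\ \text{ in case (I)}.
\]
Here $\xi^w_i$ is the $i$-th row of $\xi^w$. Factoring out the lowest power of $t$, write
\[
\big(\xi^u_i,\;t^{-k}\langle\xi^w_i,\ell\rangle\big)=t^{-\mu}(\alpha_0,\alpha_1),
\]
where $\alpha_0,\alpha_1$ are analytic and do not both vanish identically at $t=0$. Then $\mu\ge0$, and $\mu=k$ in case (I). Choose an interior point $s_0$ of $I$ with $\alpha_1(s_0,0)\ne0$. If $\alpha_1(\cdot,0)\equiv0$, choose it with $\alpha_0(s_0,0)\ne0$ instead. Put
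\[
z_0=z(s_0,t),\qquad\zeta(s,t)=\langle\ell,\omega(s,t)-\omega(s_0,t)\rangle .
\]

Let $E$ be the space of polynomials in one variable spanned by the monomials of degrees $2,\dots,L+1-\iota$. At $t=0$, the linear map $G\mapsto\alpha_0G(\zeta)+\alpha_1G'(\zeta)$ is injective on $E$. Indeed, $\zeta(\cdot,0)$ is a local diffeomorphism that vanishes at $s_0$. If $\alpha_1(s_0,0)\neq0$, an element of the kernel solves a regular homogeneous linear differential equation of first order with $G(0)=0$, so it is zero. If $\alpha_1(\cdot,0)\equiv0$, it vanishes near $0$ directly. Since $E$ is finite-dimensional, there is $c>0$ such that
\[
\max_I|\alpha_0G(\zeta)+\alpha_1G'(\zeta)|\ge c\norm G\qquad\text{for all }G\in E\text{ and all small }t.
\]

Let $V_t\subset\cP$ consist of the maps $Q$ whose $i$-th component is $G_0(\langle\ell,\cdot-z_0\rangle)$, with $G_0\in E$, and whose other components are zero. Then $\dim V_t=L-\iota$. With $G=G_0(t^k\,\cdot)$ we have
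\[
\cL_tQ=t^{-\mu}\big(\alpha_0G(\zeta)+\alpha_1G'(\zeta)\big),\qquad\norm G\ge t^{k(L+1-\iota)}\norm{G_0}.
\]
In all three cases $k(L+1-\iota)-\mu\le kL$. Hence, for some $c_1>0$ and all small $t>0$,
\begin{equation}\label{eq:large}
\max_I|\cL_tQ|\ge c_1t^{kL}\norm Q\qquad\text{for all }Q\in V_t .
\end{equation}

\emph{Step 4: a subspace on which $\cL_t$ is small.} To $(v,\tau)\in\R^d\times\R$ we associate the derivation $\partial=\langle v,\nabla_b\rangle+\tau\,t\,\partial_t$. We claim that, for small $t>0$, there is a subspace $W_t\subset\R^d\times\R$ such that
\begin{equation}\label{eq:W}
\dim W_t\ge d-(p+pm)+\iota,\qquad\partial\sigma(s_0,t)=0\ \text{ and }\ |\tau|\le c_2\norm v\ \text{ on }W_t,
\end{equation}
with $c_2$ independent of $t$.

In cases (I) and (II), take $\tau=0$ and the kernel of $v\mapsto\partial\sigma(s_0,t)$. The rank of this map is at most $\dim\Sigma$ in case (I) and at most $\dim\Sigma_0$ in case (II). In case (III), take the kernel of $(v,\tau)\mapsto\partial\sigma(s_0,t)$ in $\R^{d+1}$, which has the required dimension. Since $d(\cdot,\Sigma_0)$ is Lipschitz, $\partial\sigma=0$ implies $\partial h=0$, that is,
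\[
\tau\,(k'\tilde h+t\,\partial_t\tilde h)+\langle v,\nabla_b\tilde h\rangle=0 .
\]
This bounds $|\tau|$ by a multiple of $\norm v$ and proves the claim.

Let $(v,\tau)\in W_t$ with $\norm v=1$. By \eqref{eq:wing}, $\partial e=O(t^{kL+1})$ and $\partial z=\partial y+O(t^k)$. Moreover
\begin{equation}\label{eq:dsigma}
\partial\sigma=\nabla(jP)(z)\,\partial z+\big(0,(\partial P)(z),\nabla(\partial P)(z)\big)+\partial e .
\end{equation}
At $s=s_0$ the left side is zero. The first component gives $\partial z(s_0,t)=O(t^{kL+1})$, and then the other two give
\begin{equation}\label{eq:base}
(\partial P)(z_0)=O(t^{kL+1}),\qquad\nabla(\partial P)(z_0)=O(t^{kL+1}).
\end{equation}
It also follows that $\partial y=O(t^k)$, and so $\partial z=O(t^k)$ on all of $I$. Now $(\partial y,\partial P)=\nabla\beta(b_0)v+O(t)$ and $\beta$ is an immersion. Hence $\norm{\partial P}$ is bounded away from zero. Applying $\xi$ to \eqref{eq:dsigma} and using \eqref{eq:conormal}, we obtain $\cL_t(\partial P)=O(t^{kL+1})$ on $I$.

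Let $Q$ be $\partial P$ minus its first-order Taylor polynomial at $z_0$. By \eqref{eq:base}, $\norm Q$ is still bounded away from zero and $\cL_tQ=O(t^{kL+1})$. So, for small $t$, the linear map $(v,\tau)\mapsto Q$ is injective on $W_t$, and by \eqref{eq:large} its range meets $V_t$ only at $0$.

Both this range and $V_t$ consist of elements of $\cP$ that vanish at $z_0$ together with their first derivatives. Therefore
\[
\big(d-(p+pm)+\iota\big)+(L-\iota)\le\dim\cP-(p+pm),
\]
which is the assertion.
\end{proof}

\subsection{From finitely many scales to finitely many branches}\label{subsec:colour}

The next result is purely metric. It produces branches as soon as each point sees approximate solutions at only boundedly many scales. Its proof uses colourings of nets, a device going back to Assouad \cite{Assouad}, and McShane's extension formula \cite{McShane}.

\begin{proposition}\label{prop:colour}
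Let $X\subset\R^n$ and $Y\subset\R^m$ be nonempty and compact, let $\Delta>\diam Y$, and put $\rho_i=2^{-i}\Delta$ for $i\ge0$. Let $r:X\times Y\to[0,+\infty[$ be $\Lambda$-Lipschitz in $x$. Suppose that there are $\delta>0$ and an integer $N_0$ such that, for each $(x,y)\in X\times Y$, at most $N_0$ indices $i$ satisfy
\begin{equation}\label{eq:scale}
\exists\,z\in Y:\qquad\rho_i/4\le\norm{z-y}\le2\rho_i\quad\text{and}\quad r(x,z)\le\delta\norm{z-y}^L .
\end{equation}
Then there are maps $\psi_1,\dots,\psi_N$ satisfying \eqref{eq:holder} and \eqref{eq:EB} with $L$ in place of $n+1$. The numbers $N$ and $\kappa$ depend only on $n,m,L,\Lambda,\delta$ and $N_0$.
\end{proposition}

\begin{proof}
For $a=(x,y)$ and $a'=(x',y')$ we use the metric $d_L(a,a')=\norm{x-x'}^{1/L}+\norm{y-y'}$. Choose $H\ge4$ with $(1+2^L\Lambda)(4/H)^L\le\delta$. Say that $a,a'\in X\times Y$ are \emph{in conflict} if
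\[
\norm{y-y'}>H\big(\norm{x-x'}^{1/L}+r(a)^{1/L}+r(a')^{1/L}\big).
\]
The \emph{scale} of the conflict is the index $i$ with $\rho_i/2<\norm{y-y'}\le\rho_i$. Note that then $\rho_i/2<d_L(a,a')\le2\rho_i$. Let $E_i$ be the set of points involved in a conflict of scale $i$. We shall partition $X\times Y$ into boundedly many classes free of conflicts.

\smallskip
\emph{Step 1: each point is close to few of the sets $E_i$.} Suppose that $a=(x,y)$ is within distance $\rho_i/H$ of a point of $E_i$, and let $(x',z)$ be in conflict with that point at scale $i$. Then $\norm{x-x'}^{1/L}\le2\rho_i/H$ and $r(x',z)\le(\rho_i/H)^L$. Hence
\[
r(x,z)\le(1+2^L\Lambda)(\rho_i/H)^L\le\delta(\rho_i/4)^L .
\]
Also $\rho_i/4\le\norm{z-y}\le2\rho_i$, so \eqref{eq:scale} holds. For a given $a$, this happens for at most $N_0$ indices.

\smallskip
\emph{Step 2: colouring.} Let $\cN_i$ be a maximal subset of $X\times Y$ whose points are at mutual distances greater than $\rho_i/4$. A $d_L$-ball of radius $\rho$ in $\R^n\times\R^m$ has volume proportional to $\rho^{nL+m}$. So $\cN_i$ is finite, and a ball of radius $9\rho_i$ contains at most $N_1=73^{nL+m}$ of its points. To each pair $(i,o)$ with $o\in\cN_i$ we attach the cell
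\[
G_{i,o}=\{a\in E_i:d_L(a,o)\le3\rho_i\}.
\]
List the pairs in order of increasing $i$.

Fix a nonempty cell $G_{i,o}$ and a point $a$ in it. Suppose that this cell meets $G_{i',o'}$, where $i'\le i$. Then $a$ is within $6\rho_i$ of a point of $E_{i'}$, and $d_L(a,o')\le9\rho_{i'}$. By Step~1, at most $N_0$ such indices $i'$ satisfy $6\rho_i\le\rho_{i'}/H$. At most $1+\log_2(6H)$ indices $i'\le i$ violate this inequality. For each $i'$ there are at most $N_1$ choices of $o'$. Thus each cell meets at most $N_2=N_1\lceil N_0+1+\log_2(6H)\rceil$ earlier cells. Proceeding along the list, we colour the pairs with $N_2+1$ colours so that distinct pairs with intersecting cells have different colours.

The \emph{label} of a point $a$ is the set of colours of the pairs $(i,o)$ with $a\in E_i$ and $d_L(a,o)\le\rho_i/4$. There are at most $2^{N_2+1}$ labels.

Let $a,a'$ be in conflict at scale $i$, and choose $o\in\cN_i$ with $d_L(a,o)\le\rho_i/4$. The colour of $(i,o)$ belongs to the label of $a$. On the other hand, $\rho_i/4<d_L(a',o)\le3\rho_i$. So every pair contributing to the label of $a'$ differs from $(i,o)$, and its cell meets $G_{i,o}$ at $a'$. Hence the colour of $(i,o)$ is not in the label of $a'$. Points with the same label are therefore never in conflict.

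\smallskip
\emph{Step 3: the branches.} Let $Z_1,Z_2,\dots$ be the nonempty classes of points with the same label. Define the $l$-th coordinate of $\psi_j$ by
\[
\psi_j^l(x)=\inf_{(x',y')\in Z_j}\Big(y'_l+H\,r(x',y')^{1/L}+H\norm{x-x'}^{1/L}\Big).
\]
This function is finite and H\"older, with exponent $1/L$ and constant $H$. Let $(x,y)\in Z_j$. Taking $(x',y')=(x,y)$ gives $\psi_j^l(x)\le y_l+Hr(x,y)^{1/L}$. The absence of conflicts in $Z_j$ gives $\psi_j^l(x)\ge y_l-Hr(x,y)^{1/L}$. The conclusion follows with $\kappa=H\sqrt m$ and, repeating a branch if necessary, $N=2^{N_2+1}$.
\end{proof}

\subsection{Proof of the main theorem and optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=n+1$, with $\Phi$ and $\Sigma$ as in \eqref{eq:res}. Let $P_{x,y}\in\cP$ be the Taylor polynomial of degree $L+1$ of $\Phi_x$ at $y$. We call the data \emph{regular} if $(y,P_{x,y})\notin\cB_L$ for all $(x,y)$. Since $\cB_L$ is closed, this condition is open when $(x,y)$ is restricted to a compact set. So the regular data form a $G_\delta$ set.

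\smallskip
b) Let $Q\in\cP$. The map $\Phi+Q$ violates the regularity condition exactly when $Q$ lies in the image of
\begin{equation}\label{eq:badmap}
\R^n\times\cB_L\to\cP,\qquad(x,y,P)\mapsto P-P_{x,y}.
\end{equation}
This map is smooth. By Proposition~\ref{prop:flat}, its domain is a finite union of manifolds of dimension at most $n+\dim\cP-L<\dim\cP$. Its image is therefore a null set.

Every $Q\in\cP$ is induced by a polynomial perturbation of the data of degree at most $n+3$. This needs checking only when $g=g(x,y,z)$. In that case, adding $Q_1(y)+Q_2(y)(z-y)$ to $g$ adds $Q_1$ to $g(x,y,y)$ and $Q_2$ to $\nabla_zg(x,y,y)$. So some subspace of the polynomial perturbations is mapped isomorphically onto $\cP$, and the non-regular perturbations form a null set in each of its cosets. Fubini's theorem gives b), and density follows.

\smallskip
a) We may assume that $X$ and $Y$ are closed balls. The compact set $\{(y,P_{x,y}):(x,y)\in X\times Y\}$ does not meet $\cB_L$. So there is $t\in\,]0,1[$ such that no pair within distance $t$ of this set is $t$-flat. For $(x,y)\in X\times Y$, consider
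\[
R(x,y)=\big\{\rho\in\,]0,t]:\ d(jP_{x,y}(z),\Sigma)\le t(\rho/2)^L\text{ for some }z\in S(y,\rho)\big\}.
\]
These sets belong to a semialgebraic family indexed by $\R^m\times\cP$, so they have a bounded number of connected components. None of them contains an interval $[\rho,2\rho]$, since otherwise $(y,P_{x,y})$ would be $t$-flat. Hence, with the notation of Proposition~\ref{prop:colour}, each component meets $[\rho_i/4,2\rho_i]$ for at most five indices $i$.

By Taylor's formula there is $c>0$ with $\norm{j\Phi_x(z)-jP_{x,y}(z)}\le c\norm{z-y}^{L+1}$ for $x\in X$ and $y,z\in Y$. Put $\delta=2^{-L-1}t$ and $\bar\rho=\min\{t,\delta/c\}$. If $0<\norm{z-y}\le\bar\rho$ and $r(x,z)\le\delta\norm{z-y}^L$, then $\norm{z-y}\in R(x,y)$. Distances larger than $\bar\rho$ concern only the finitely many indices with $2\rho_i>\bar\rho$. So the number of indices satisfying \eqref{eq:scale} is bounded on $X\times Y$.

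The residual is Lipschitz on $X\times Y$, and Proposition~\ref{prop:colour} now gives \eqref{eq:holder} and \eqref{eq:EB}. The numbers $t$ and $c$ and the Lipschitz constant can be kept fixed for all nearby data, and hence so can $N$ and $\kappa$.
\end{proof}

\begin{remark}
The proof also gives the intermediate exponents. Let $1\le L\le n$ and apply Sard's theorem to \eqref{eq:badmap} on each stratum. For almost every perturbation, the closed set of all $(x,y)$ with $(y,P_{x,y})\in\cB_L$ has Hausdorff dimension at most $n-L$. Near every other point, \eqref{eq:holder} and \eqref{eq:EB} hold with exponent $1/L$.
\end{remark}

The exponent cannot be improved by discarding a further meagre set of data.

\begin{proposition}\label{prop:sharp}
Let $n,m\ge1$, $C=\R^m$ and $q=0$, and let $X,Y$ be the closed unit balls. Both for variational inequalities and for optimization problems, there is a nonempty open set of data for which the following hold for every $\alpha>1/(n+1)$.
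\begin{enumerate}[label=\upshape\alph*)]
\item The graph of the local solution map in $X\times Y$ is not covered by finitely many graphs of $\alpha$-H\"older maps.
\item No finite family of maps, continuous or not, satisfies \eqref{eq:EB} with exponent $\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
First let $m=1$ and $T_0(x,y)=y^{n+1}+x_ny^{n-1}+\dots+x_2y+x_1$. The map $(T_0,\partial_yT_0,\dots,\partial_y^nT_0)$ vanishes at the origin and has an invertible Jacobian there. So for every $T$ near $T_0$ there is $(\bar x,\bar y)$ near the origin at which
\[
T=\partial_yT=\dots=\partial_y^nT=0,\qquad\partial_y^{n+1}T>0,\qquad\partial_{x_1}T>0 .
\]
Keep $x_2,\dots,x_n$ at their values in $\bar x$ and solve $T=0$ for $x_1$. This gives a smooth curve $x(y)$ with
\[
x_1(y)=\bar x_1-c(y-\bar y)^{n+1}+O(|y-\bar y|^{n+2}),\qquad c>0 .
\]
For $y>\bar y$ near $\bar y$, we have $\partial_yT=-x_1'(y)\,\partial_{x_1}T>0$ along this curve. So $y$ is a local solution at $x(y)$, and it is also a local minimizer when $T=\partial_yf$.

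If finitely many $\alpha$-H\"older graphs covered these solutions, one of them would contain a sequence of them tending to $(\bar x,\bar y)$, and hence this point too. Along that sequence we would have $|y-\bar y|=O(|y-\bar y|^{\alpha(n+1)})$, which is impossible. For b), note that $r(\bar x,y)=O(|y-\bar y|^{n+1})$, whereas the distance from $y$ to a given finite set is at least $|y-\bar y|$ for $y$ near $\bar y$.

For $m>1$, start from the gradient map $(T_0(x,y_1),y_2,\dots,y_m)$. For nearby data, the implicit function theorem eliminates $y_2,\dots,y_m$ and leaves a scalar map near $T_0$. In the gradient case this elimination is a strongly convex partial minimization near the origin, so the same argument applies.
\end{proof}

\section{Applications to optimization}\label{sec:appl}

\subsection{Persistence of local minimizers}

For a constraint system $\{z\in C:h(z)\in D\}$, we say that (CQ) holds at a feasible point $y$ if
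\[
\lambda\in N_D(h(y)),\quad-\nabla h(y)^\top\lambda\in N_C(y)\qquad\Longrightarrow\qquad\lambda=0 .
\]
For nonlinear programs this is the Mangasarian--Fromovitz condition. It is automatic when $q=0$. Example~\ref{ex:fold} showed that the map of local minimizers need not be closed. For regular data it is instead lower semicontinuous wherever (CQ) holds.

\begin{proposition}\label{prop:persist}
Consider an optimization problem with regular data, and let $\bar y$ be a local minimizer at $\bar x$ at which {\upshape(CQ)} holds. There is $\kappa>0$ such that, for every $x$ near $\bar x$, some local minimizer $y(x)$ at $x$ satisfies $\norm{y(x)-\bar y}\le\kappa\norm{x-\bar x}^{1/(n+1)}$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:main} on a compact neighbourhood of $(\bar x,\bar y)$. Feasible points near $\bar y$ with the same value as $\bar y$ are local minimizers, and there are finitely many of those by Corollary~\ref{cor:main}. So, for small $\varepsilon>0$, the point $\bar y$ is the unique minimizer of $f(\bar x,\cdot)$ on $K(\bar x)\cap\bar B(\bar y,\varepsilon)$.

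The map $K$ has closed graph. By (CQ) and the Mordukhovich criterion \cite[Theorems 6.14 and 9.40]{RW}, it has the Aubin property at $(\bar x,\bar y)$, so $d(\bar y,K(x))\to0$ as $x\to\bar x$. Thus, for $x$ near $\bar x$, the function $f(x,\cdot)$ has a minimizer $y(x)$ on $K(x)\cap\bar B(\bar y,\varepsilon)$. Every cluster point of $y(x)$ as $x\to\bar x$ is a minimizer for $\bar x$, so $y(x)\to\bar y$.

For $x$ near $\bar x$, the point $y(x)$ is therefore interior to the ball and is a local minimizer. Hence $y(x)=\psi_j(x)$ for some $j$. When $x$ is close enough to $\bar x$, only indices with $\psi_j(\bar x)=\bar y$ can occur, and \eqref{eq:holder} gives the estimate.
\end{proof}

\subsection{Single-Leader-Local-Multi-Follower games}

A leader with objective $F$ chooses $x\in X$, and $M$ followers answer with an element of the set $LGNEP(x)$ of local equilibria of a generalized Nash game. The \emph{optimistic} problem, introduced in \cite{AC}, is to minimize $F(x,y)$ over $x\in X$ and $y\in LGNEP(x)$. The \emph{pessimistic} problem is
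\begin{equation}\label{eq:pess}
\min_{x\in X}\ \sup_{y\in LGNEP(x)}F(x,y).
\end{equation}
We work under the following assumption.
\begin{enumerate}[label=(A)]
\item The sets $X$ and $C_\nu$ are nonempty and compact, and $F$ is real-valued and lower semicontinuous. For all $\nu$, $x\in X$ and $y\in\prod_\mu C_\mu$, the set $K_\nu(x,y_{-\nu})$ is nonempty and (CQ) holds at each of its points.
\end{enumerate}

Let $\Gamma$ be a directed graph without loops on $\{1,\dots,M\}$. The game has \emph{pattern} $\Gamma$ if $\theta_\nu$ and $g_\nu$ depend only on $x$, on $y_\nu$ and on those $y_\mu$ for which $\mu\to\nu$ is an arc.

\begin{theorem}\label{thm:SLLMF}
\leavevmode
\begin{enumerate}[label=\upshape\alph*)]
\item Suppose that $\Gamma$ has no directed cycle. There is a dense $G_\delta$ set of followers' data with pattern $\Gamma$ such that, whenever {\upshape(A)} holds, the map $LGNEP$ is lower semicontinuous on $X$ with nonempty finite values, and \eqref{eq:pess} has a solution.
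\item Suppose that $\Gamma$ has a directed cycle. For suitable intervals $X$ and $C_\nu$, without functional constraints, there is a nonempty open set of smooth data $(F,\theta_1,\dots,\theta_M)$ with pattern $\Gamma$ for which $LGNEP$ has nonempty values on $X$ and \eqref{eq:pess} has no solution.
\item For one follower and suitable intervals $X$ and $C$, without functional constraints, there is a nonempty open set of smooth data for which the optimistic problem has no solution.
\end{enumerate}
\end{theorem}

Assumption (A) holds in b) and c). The passage from lower semicontinuity of the response map to existence in a) is classical \cite{LMPi}. For global responses, this lower semicontinuity is a restrictive assumption; see \cite{SZ}. The point of a) is that it is generic for local responses.

\begin{proof}
a) View the problem of follower $\nu$ as an optimization problem with parameter $(x,(y_\mu)_{\mu\to\nu})$, and require its data to be regular for each $\nu$. This defines a dense $G_\delta$ set. Number the followers so that $\mu\to\nu$ implies $\mu<\nu$. Successive global minimization shows that $LGNEP(x)\ne\varnothing$. Successive use of Corollary~\ref{cor:main}\,a) shows that this set is finite.

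Let $x^k\to\bar x$ in $X$ and $\bar y\in LGNEP(\bar x)$. Applying Proposition~\ref{prop:persist} to the followers in turn gives $y^k\in LGNEP(x^k)$ with $y^k\to\bar y$. This is lower semicontinuity. Choosing $\bar y$ to maximize $F(\bar x,\cdot)$ on $LGNEP(\bar x)$, we see that the objective of \eqref{eq:pess} is lower semicontinuous. It therefore attains its minimum on $X$.

\smallskip
b) Let $1\to2\to\dots\to k\to1$ be a cycle. Take $X=[-1,1]$, $C_1=[-2,2]$, $C_\nu=[-3,3]$ for $\nu\ge2$, and $F=y_1-x/2$. Put
\[
\theta_1=\tfrac12y_1^2-y_1(y_k-y_k^2+x),\qquad\theta_\nu=\tfrac12(y_\nu-y_{\nu-1})^2\ \ (2\le\nu\le k),\qquad\theta_\nu=\tfrac12y_\nu^2\ \ (\nu>k).
\]
Consider any sufficiently close data. Each cost is strictly convex in its own variable. By compactness and the implicit function theorem, for given $(x,y_1)$ the followers $\nu\ge2$ have a unique joint response. It is interior and $C^2$-close to $y_2=\dots=y_k=y_1$, $y_\nu=0$ for $\nu>k$. So the equilibria correspond to the solutions of a scalar variational inequality on $[-2,2]$ whose operator is $C^2$-close to $y_1^2-x$.

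The endpoint $y_1=-2$ is always a solution and $y_1=2$ never is. The interior solutions form a curve $x=\chi(y_1)$, with $\chi$ close to $y_1^2$ in the $C^2$ sense. Let $x^0$ be the minimum of $\chi$, attained at $y_1^0$. Both numbers are near $0$. For $x<x^0$, the only equilibrium has $y_1=-2$, and the objective of \eqref{eq:pess} decreases strictly to a limit near $-2$ as $x\uparrow x^0$. For $x\ge x^0$, there is an equilibrium with $y_1\ge y_1^0$, so the objective exceeds $-1$. The infimum is not attained.

\smallskip
c) Take $X=[-1,1]$, $C=[-2,2]$, the follower's cost $f=y^3/3-xy$ and $F=x+y+y^2$. Consider any sufficiently close data. The endpoint $y=2$ is never a local minimizer, and $F>1/2$ when $y=-2$. The interior critical points form a curve $x=\chi(y)$, where $\chi$ is $C^2$-close to $y^2$ and has its minimum at some $y^0$ near $0$. Along this curve $\partial_y^2f$ has the sign of $\chi'$, and $\partial_y^3f>0$. So the interior local minimizers are exactly the points with $y>y^0$. The function $F(\chi(y),y)$ is $C^1$-close to $y+2y^2$. It decreases strictly to a limit near $0$ as $y\downarrow y^0$, and this infimum is not attained.
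\end{proof}

For convex followers with arbitrary interactions, existence is restored by discarding the equilibria of index zero. Suppose that (A) holds, that the sets $C_\nu$ and $K_\nu(x,y_{-\nu})$ are convex, and that each $\theta_\nu$ is convex in $y_\nu\in C_\nu$, for all $x\in X$ and all rival strategies. Local equilibria are then global. By (CQ) and Berge's theorem, the best-response map on $\prod_\nu C_\nu$ is upper semicontinuous in $(x,y)$ and has nonempty compact convex values. Its fixed point index is additive, invariant under homotopy and has total value one \cite{McLennan}. The uniform branches turn this invariance into a two-sided stability estimate.

\begin{theorem}\label{thm:index}
In this convex setting, let $X$ be convex and let the followers' data be regular. Then there is $\kappa'>0$ with the following property. For all $x,x'\in X$, the set $LGNEP(x)\cup LGNEP(x')$ splits into groups of diameter at most $\kappa'\norm{x-x'}^{1/(n+1)}$, each of which has the same total index at $x$ and at $x'$. Moreover, problem \eqref{eq:pess} has a solution when the supremum is restricted to the equilibria of nonzero index.
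\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $Y=\prod_\nu C_\nu$, and put $\varepsilon=\kappa\norm{x-x'}^{1/(n+1)}$. For every parameter in $[x,x']$, the equilibria are finite in number and lie in $\bigcup_j\bar B(\psi_j(x),\varepsilon)$. The connected components of this union are finitely many disjoint compact sets of diameter at most $2N\varepsilon$. By homotopy invariance, the total index in each of them is constant along the segment. This proves the first claim with $\kappa'=2N\kappa$.

Equilibria of nonzero index exist because the indices sum to one. Let $y$ be such an equilibrium at $x$. For $x'$ near $x$, the group of $y$ contains no other equilibrium at $x$, so it contains an equilibrium of nonzero index at $x'$. The restricted response map is thus lower semicontinuous, and we conclude as in Theorem~\ref{thm:SLLMF}\,a).
\end{proof}

\section{Conclusions}

For generic smooth finite-dimensional problems of the five classes considered, the local solutions on a compact set lie on finitely many branches that are H\"older with the optimal exponent $1/(n+1)$. The same branches control all approximate solutions, uniformly in the parameter. This answers, in the generic smooth setting, the question of quantitative stability raised in \cite{AC}. It also leads to existence results for pessimistic leader--follower games with local responses.

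Two limitations remain. The constants $N$ and $\kappa$ depend on the data and on the dimensions, and we have not tried to optimize them. Also, genericity is taken among all smooth data, so the theorem does not address families confined to a special structure, such as shared constraints or parameter-dependent constraints required to stay linear.

\end{document}
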